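# Universal Sets for Permutation Channels: Capacity and Optimal Code Size for Every Noise Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

In a noisy permutation channel, $n$ letters pass independently through a stochastic matrix $W$ and reach the receiver in random order. The number of messages that can be sent is polynomial in $n$, and its exponent is the capacity. The capacity was known for strictly positive matrices and a few special patterns of zeros, and Makur (2020) asked for it in general. We show that for every $W$ it equals $\max_S (r(S)+\beta(S))/2-1$. Here $S$ ranges over non-empty sets of rows, $r(S)$ is their rank, and $\beta(S)$ is the number of connected components formed by their supports. We prove more: for each fixed error probability, we find the size of an optimal code up to a constant factor. It is $\Theta(n^C(\log n)^\kappa)$, where $C$ is the capacity and $\kappa$ is an explicit integer that can be positive. The same expression gives the logarithm of the size of an optimal identification code. One step of our converse parallels the universal set argument introduced for attention matrices by Kannan, Bhattacharyya, Kacham and Woodruff. We also show that the capacity is NP-hard to compute.

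## 1 Introduction

Packets routed along different paths and molecules stored in a solution both lose their order. Information must then be carried by how often each letter is used (see, e.g., Kovačević and Tan, 2018). The noisy permutation channel of Makur (2020) models this situation when the letters can also be corrupted.

Let $X$ and $Y$ be finite alphabets, and let $W$ be an $X\times Y$ matrix whose rows $W_i$ are probability distributions. The sender transmits $n$ letters. Each letter $i$ is independently replaced by a sample from $W_i$, and the results are shuffled. Thus the input is in effect a histogram $x\in\mathbb Z_{\ge0}^X$ with sum $n$, and the output is a histogram $h\in\mathbb Z_{\ge0}^Y$ with sum $n$. Write $P_x$ for the law of $h$.

Let $M^*(n,\varepsilon)$ be the largest number of messages that can be sent with average error probability at most $\varepsilon$. The *capacity* is the supremum of those $R$ for which $n^R$ messages can be sent with error tending to zero.

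Makur (2020) proved that the capacity is at least $(r-1)/2$, where $r$ is the rank of $W$. He conjectured equality for strictly positive $W$, and posed the general case as an open problem. Tang and Polyanskiy (2023) proved the conjecture by a covering argument in KL divergence. They also solved erasure channels, the Z-channel, and block diagonal matrices with $\beta$ strictly positive blocks, for which the answer is $(r+\beta)/2-1$. Their method did not give a matching converse for the bidiagonal "zigzag" channel. To our knowledge, the general case has remained open. The difficulty is that when $W$ has zeros, the sender can suppress noise in some directions by using certain letters rarely, and each letter can be used at a different scale.

One step of our converse parallels a result about transformers. Kannan et al. (2024) consider a row-normalized matrix, indexed by queries and keys, that is built from $D$ features. They observe that the large entries of *all possible* rows lie in one small "universal set" of columns, because the sensitivities of the keys have a sum bounded in terms of $D$. A channel followed by a decoder is also a row-normalized matrix, with inputs as queries and messages as keys. Every message that can be decoded reliably belongs to its universal set. We can therefore prove a converse by finding few features for the channel.

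### 1.1 Our Contributions

**The Capacity of Every Channel.** For $S\subseteq X$, let $V(S)$ be the span of the rows $W_i$, $i\in S$. Let $r(S)$ be its dimension, and let $Y(S)$ be the union of the supports of these rows. The *confusability graph* joins two letters if their supports intersect. Let $\beta(S)$ be the number of components of the subgraph induced by $S$, and define
$$C=\max_{\emptyset\ne S\subseteq X}\frac{r(S)+\beta(S)}{2}-1 .$$

Call $S$ *optimal* if it attains the maximum. A *ladder* is a chain $S_1\subset\dots\subset S_t$ of optimal sets such that
$$V(S_{j+1})\ne V(S_j)\quad\text{and}\quad V(S_{j+1})\cap\mathbb R^{Y(S_j)}=V(S_j)\qquad(1\le j<t).\tag{1}$$
The second condition says that every new direction is visible on output letters that $S_j$ cannot produce. Let $\kappa+1$ be the largest number of sets in a ladder.

**Theorem 1.** *For every $W$ and every fixed $\varepsilon\in(0,1)$,*
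$$M^*(n,\varepsilon)=\Theta\big(n^C(\log n)^\kappa\big).$$
*In particular, the capacity equals $C$, and the strong converse holds.*

The proof goes as follows. We group the inputs according to the scales at which letters are used. Within a group, every $P_x$ is nearly constant on the cells of one grid, so indicators of cells serve as features. We show that all groups together need $O(n^C(\log n)^\kappa)$ features, and the universal set argument turns this into a bound on the number of messages. A code with one layer for each set of a ladder attains the bound.

With a single layer, our code is essentially the earlier construction of Makur and of Tang and Polyanskiy, restricted to the letters of $S$. The general converse and the logarithmic factor are new.

**A Bound Independent of the Alphabets.** The tensor trick used by Kannan et al. for polynomial attention gives
$$M^*(n,\varepsilon)\le\frac1{1-\varepsilon}\binom{n+r-1}{r-1}\tag{2}$$
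for every $n$ and every $W$ of rank $r$. This holds even if the alphabets grow with $n$.

**Extension to Identification.** In an identification code (Ahlswede and Dueck, 1989), each message has an input distribution and an acceptance set. The output must land in the set of the transmitted message with probability at least $1-\varepsilon$, and in the set of any given other message with probability at most $\varepsilon$. Let $N^*(n,\varepsilon)$ be the largest possible number of messages. Sarkar and Dey (2024) studied this problem for noisy permutation channels. Their bounds on the logarithm of the code size differ by logarithmic factors, already for binary symmetric noise.

**Theorem 2.** *For every $W$ of rank at least $2$ and every fixed $\varepsilon\in(0,1/2)$, we have $\log N^*(n,\varepsilon)=\Theta(n^C(\log n)^\kappa)$.*

**Examples and Hardness.** The $q$-ary zigzag channel has capacity $(q-1)/2$. There is a $3\times3$ matrix with $M^*(n,\varepsilon)=\Theta(n\log n)$. Computing the capacity from $W$ is NP-hard.

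**Notation:** For $Y'\subseteq Y$, we write $\mathbb R^{Y'}$ for the vectors in $\mathbb R^Y$ supported on $Y'$. The standard basis vectors are $e_y$. Asymptotic notation refers to $n\to\infty$, with constants depending on $W$ and on the fixed accuracy parameters.

## 2 Connection to Sensitivities

We use the following known bound (see Langberg and Schulman, 2010). It underlies the universal set theorem of Kannan et al. (2024) for the function $f(x)=|x|$. We include its short proof.

**Lemma 3.** *Let $E\subseteq\mathbb R^M$ be a subspace of dimension at most $D$. Define the sensitivity of coordinate $m$ by $\sigma_m=\max\{|f_m|: f\in E,\ \|f\|_1\le1\}$. Then $\sum_m\sigma_m\le D$.*

*Proof.* Among bases $(f^j)$ of $E$ with $\|f^j\|_1=1$, take one of largest absolute determinant. By Cramer's rule, every $f=\sum_jc_jf^j$ has $|c_j|\le\|f\|_1$. Hence $\sigma_m\le\sum_j|f^j_m|$. Now sum over $m$. ∎

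Call a linear space $F$ of functions on output histograms a *$\delta$-feature space* if every $P_x$ is within $\ell_1$ distance $\delta$ of $F$.

**Lemma 4.** *Suppose there is a $\delta$-feature space of dimension $D$. Fix any decoder, and let $A_{x,m}$ be the probability that it outputs message $m$ on input $x$.*

1. *For $\gamma>\delta$, there is a universal set $U$ of at most $(1+\delta)D/(\gamma-\delta)$ messages such that, for every $x$, $A_{x,m}\ge\gamma$ implies $m\in U$.*
2. *If $\delta<1-\varepsilon$, then $M^*(n,\varepsilon)\le(1+\delta)D/(1-\varepsilon-\delta)$.*

*Proof.* A decoder, randomized or not, is a linear $\ell_1$ contraction that maps $P_x$ to the row $A_x$. Let $E$ be the image of the feature space. Each $A_x$ is within $\delta$ of some $f\in E$, and $\|f\|_1\le1+\delta$. Therefore
$$\max_xA_{x,m}\le\delta+(1+\delta)\sigma_m .$$
For the first claim, take $U=\{m:\sigma_m\ge(\gamma-\delta)/(1+\delta)\}$ and apply Lemma 3. For the second, a code with $M$ messages and average error at most $\varepsilon$ satisfies
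$$(1-\varepsilon)M\le\sum_m\max_xA_{x,m}\le\delta M+(1+\delta)D.\qquad∎$$

Bounds on decoding probability in terms of dimension also appear in quantum information (Nayak, 1999).

**Exact Features from the Tensor Trick.** The generating polynomial of $P_x$ is
$$\sum_hP_x(h)z^h=\prod_{i\in X}\langle W_i,z\rangle^{x_i}.$$
If $W$ has rank $r$, this is a homogeneous polynomial of degree $n$ in $r$ fixed linear forms. So there is a $0$-feature space of dimension $\binom{n+r-1}{r-1}$, and Lemma 4 gives (2).

Allowing a small error lets us exploit the noise. The next section proves the following.

**Theorem 5.** *For every $W$ and fixed $\delta\in(0,1)$, there is a $\delta$-feature space of dimension $O(n^C(\log n)^\kappa)$.*

Lemma 4 with $\delta=(1-\varepsilon)/2$ then gives the upper bound in Theorem 1. Section 4 proves the lower bound, with error at most $\varepsilon$ for every message. These two results also imply Theorem 2.

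*Proof of Theorem 2.* Put $\rho=1-2\varepsilon$, and take a $(\rho/2)$-feature space $F$ of dimension $D$. The output laws of distinct messages are at $\ell_1$ distance at least $2\rho$. Each is a mixture of laws $P_x$, so it is within $\rho/2$ of $F$. We obtain $N^*$ points that are $\rho$-separated and lie in the ball of radius $2$ in $F$. Comparing volumes gives $N^*\le(1+4/\rho)^D$, and Theorem 5 gives the upper bound.

The lower bound is the standard construction from a transmission code (Ahlswede and Dueck, 1989). Take a code with $M=\Omega(n^C(\log n)^\kappa)$ messages and error at most $\varepsilon/2$ for each. Here $M\to\infty$, since $C\ge1/2$. Let $g=\lceil4/\varepsilon\rceil$ and $\ell=\lfloor M/g\rfloor$, and label $\ell g$ messages by $[\ell]\times[g]$.

By the Gilbert–Varshamov bound, there are $2^{\Omega(\ell)}$ words in $[g]^\ell$ of which any two agree in at most $\varepsilon\ell/2$ positions. To send a word $w$, transmit $(s,w_s)$ for a uniform $s$. Accept for $w$ if the decoded pair has this form. Both error probabilities are at most $\varepsilon$. ∎

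## 3 Features for an Arbitrary Noise Matrix

The noise created by the letters of $S$ lies in the space
$$N(S)=\operatorname{span}\{e_y-e_{y'}:\ y,y'\in Y(\{i\}),\ i\in S\}.$$
This space consists of the vectors in $\mathbb R^{Y(S)}$ that sum to zero on the output set of each component of $S$. Each row of $S$ is supported on one such set and has sum $1$. Consequently,
$$\dim N(S)=|Y(S)|-\beta(S),\qquad V(S)+N(S)=\mathbb R^{Y(S)}.\tag{3}$$

Let $L=\lfloor\log_2(n/|X|)\rfloor$. For an input $x$ and $0\le k\le L$, put $T_k=\{i:x_i\ge2^k\}$. These sets are non-empty and decrease with $k$. Put $T_k=\emptyset$ for $k>L$. We abbreviate $V(T_k)$, $N(T_k)$, $Y(T_k)$, $r(T_k)$, $\beta(T_k)$ to $V_k,N_k,Y_k,r_k,\beta_k$.

The *signature* of $x$ is the sequence $(V_k,N_k)_{0\le k\le L}$. It determines $r_k$ and $Y_k$, and by (3) also $\beta_k$.

### 3.1 Features for one signature

We first show that $P_x$ changes slowly in noisy directions. Estimates of this kind are standard for sums of independent categorical variables (see, e.g., Daskalakis et al., 2015).

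**Lemma 6.** *If $k\le L$ and $e_y-e_{y'}\in N_k$, then translating $P_x$ by $e_y-e_{y'}$ changes it by $O(2^{-k/2})$ in $\ell_1$.*

*Proof.* First suppose that $y\ne y'$ both lie in the support of one letter $i\in T_k$. Let $Z$ be the output histogram of its $x_i$ copies. Condition on all coordinates of $Z$ other than $y,y'$. This fixes $J=Z_y+Z_{y'}$, and $Z_y$ is then binomial with $J$ trials and a fixed parameter in $(0,1)$.

The binomial law is unimodal, so its distance from its unit translate is twice its largest probability. This is $O((J+1)^{-1/2})$. Moreover, $J$ is binomial with $x_i$ trials and parameter $p=W_{iy}+W_{iy'}$, so
$$\mathbb E(J+1)^{-1/2}\le\big(\mathbb E(J+1)^{-1}\big)^{1/2}\le(p(x_i+1))^{-1/2}.$$
Adding the independent outputs of the other letters cannot increase the distance. In general, $y$ and $y'$ are joined by at most $|Y|$ steps of this kind, and we use the triangle inequality. ∎

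**Lemma 7.** *Fix a signature, and let $d_k=\dim(V_k+N_{2k})-\dim N_{2k}$. There is a space of dimension*
$$O\Big(2^{\sum_{k=0}^L(d_k-1)}\Big)$$
*that is within $\ell_1$ distance $\delta$ of $P_x$ for every $x$ with this signature.*

*Proof.* **The grid.** The relation $e_y-e_{y'}\in N_k$ partitions $Y$ into blocks, and this partition becomes coarser as $k$ decreases. For $k=L,L-1,\dots,0$, add edges to a forest on $Y$ until its components are these blocks. Give each new edge $e$ the level $k(e)=k$, and identify an edge $yy'$ with the vector $e_y-e_{y'}$. The edges of level at least $k$ then form a basis of $N_k$.

Complete the forest to a spanning tree of $Y$. The tree edges form an integer basis of the lattice of integer vectors with sum zero. In this basis, tile $\{h\in\mathbb Z^Y:\sum_yh_y=n\}$ by boxes, which we call *cells*. The side length along a forest edge is $w_e=\lceil\eta2^{k(e)/2}\rceil$, where $\eta\in(0,1)$ is a constant chosen below. Along the remaining edges it is $1$.

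Since $\sum_{k=0}^L\dim N_{2k}=\sum_e(\lfloor k(e)/2\rfloor+1)$, where $e$ runs over the forest, the number of points in a cell is
$$\prod_ew_e=\Omega\Big(2^{\sum_{k=0}^L\dim N_{2k}}\Big).\tag{4}$$

**The approximation.** Averaging a summable function over consecutive segments of length $w$ in direction $e$ changes it, in $\ell_1$, by at most $w-1$ times its distance from its translate by $e$. Each such averaging is an $\ell_1$ contraction. By Lemma 6, averaging $P_x$ over cells therefore changes it by at most
$$\sum_e(w_e-1)\,O(2^{-k(e)/2})=O(\eta).$$
Choose $\eta$ so that this is at most $\delta/2$.

The output is $\sum_i(x_iW_i+\xi_i)$, where $\xi_i\in N(\{i\})$ and $\mathbb E\|\xi_i\|_2^2\le x_i$. For a large constant $R$, with probability at least $1-\delta/2$ we have $\|\xi_i\|_2\le R\sqrt{x_i}$ for every $i$. *Retain* a cell if it contains an output satisfying these inequalities for some input with the given signature. The indicators of retained cells span a space within $\delta$ of each relevant $P_x$. Restricting them to non-negative histograms does not increase the error.

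**The number of retained cells.** Let $U_k=V_k+N_{2k}$ for $0\le k\le L$. These spaces decrease with $k$, so there is an orthonormal basis of $\mathbb R^Y$ that contains a basis of each. For a basis vector $v$, let $\lambda(v)$ be the number of $k$ with $v\in U_k$. Define the box
$$\mathcal B=\{u:\ |\langle u,v\rangle|\le2^{\lambda(v)}\text{ for all basis vectors }v\}.$$
Its volume is $O(2^{\sum_k\dim U_k})$. It contains the unit ball, and it contains every $u\in U_k$ with $\|u\|_2\le2^k$. Because $N_k\subseteq U_{\lfloor k/2\rfloor}$, every $u\in N_k$ with $\|u\|_2\le2^{k/2}$ lies in $2\mathcal B$.

Suppose $x_i>0$, and let $k$ be the last index with $i\in T_k$. Then $x_i<2^{k+1}|X|$. Thus $x_iW_i\in V_k$ has norm $O(2^k)$, and the noise $\xi_i\in N_k$ allowed above has norm $O(2^{k/2})$. A move within a cell along a forest edge $e$ lies in $N_{k(e)}$ and has norm $O(2^{k(e)/2})$. It follows that the union $H$ of retained cells lies in $c\mathcal B$ for a constant $c$.

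We gain a factor $2^L$ from the fact that all points of $H$ have sum $n$. Fix $i\in T_L$. For each integer $0\le s<2^L$, round $sW_i$ to an integer vector $u_s$ with sum $s$, moving each coordinate by at most $1$. The map $(h,s)\mapsto h+u_s$ is injective, since the coordinate sum reveals $s$. Its image lies in $c'\mathcal B$ for a constant $c'$. As $\mathcal B$ contains the unit ball, $c'\mathcal B$ has $O(\operatorname{vol}\mathcal B)$ integer points. Hence
$$|H|=O\big(2^{\sum_k\dim U_k-L}\big).$$
Dividing by (4) proves the lemma. ∎

### 3.2 Summing over signatures

For $0\le k\le L$, define
$$g_k=\dim(V_k\cap\mathbb R^{Y_{2k}})-r_{2k}.$$
This is non-negative because $V_{2k}\subseteq V_k\cap\mathbb R^{Y_{2k}}$. Call $k$ *bad* if $T_k$ is not optimal or if $g_k>0$. Whether $k$ is bad depends only on the signature.

**Lemma 8.** *If a signature has $b$ bad indices, then $\sum_{k=0}^L(d_k-1)\le CL-b/2+O(1)$.*

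*Proof.* Since $V_{2k}\subseteq V_k$, (3) gives $V_k+N_{2k}=V_k+\mathbb R^{Y_{2k}}$. Taking dimensions,
$$d_k=r_k+(\beta_{2k}-r_{2k})-g_k .$$
The sequence $\beta_k-r_k$ is bounded, changes value at most $|X|$ times, and vanishes for $k>L$. Its sum over even indices is therefore half its total sum, up to $O(1)$. We obtain
$$\sum_{k=0}^L(d_k-1)=\sum_{k=0}^L\Big(\frac{r_k+\beta_k}{2}-1-g_k\Big)+O(1).$$
Every term on the right is at most $C$, and every bad term is at most $C-1/2$. ∎

**Lemma 9.** *The number of signatures with $b$ bad indices is $O((b+1)^{|X|}(L+1)^\kappa)$, uniformly in $b$.*

*Proof.* Split $\{0,\dots,L\}$ into maximal *runs* on which $(V_k,N_k)$ is constant. There are at most $|X|$ runs. By the pigeonhole principle, for one of the values
$$\tau=(2b+2)(|X|+2)^j,\qquad 0\le j\le|X|,$$
no run has length in $(\tau,(|X|+2)\tau]$. Call a run *short* if its length is at most $\tau$, and *long* otherwise. We claim that there are at most $\kappa+1$ long runs.

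Fix an input with this signature. A long run contains an index that is not bad, so all its sets $T_k$ are optimal. Let $I<J$ be two long runs with no long run between them. We use subscripts $I$ and $J$ for the values on these runs, and check both conditions in (1).

If $V_I=V_J$, then $Y_I=Y_J$, and optimality gives $\beta_I=\beta_J$. By (3), the nested spaces $N_I$ and $N_J$ are then equal. This is impossible for different runs of a monotone sequence. So $V_I\ne V_J$.

Next let $a=\max I$, so that $a\ge(|X|+2)\tau$. The runs between $I$ and $J$ have total length at most $|X|\tau$. Hence the first $\tau$ elements of $J$ are at most $2a$. They include at least $b+1$ even numbers $2k$, and for one of these $g_k=0$. Since $k\le a$,
$$V_J\subseteq V_I\cap\mathbb R^{Y_J}\subseteq V_k\cap\mathbb R^{Y_{2k}}=V_{2k}=V_J .$$
Thus one set from each long run, taken in decreasing order of $k$, forms a ladder. This proves the claim.

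A signature is specified by its list of distinct pairs $(V_k,N_k)$ and by the lengths of its runs. There are $O(1)$ choices for the list and for which runs are long. There are $O((b+1)^{|X|})$ choices for the short lengths. All lengths sum to $L+1$, so there are at most $(L+1)^\kappa$ choices for the long ones. ∎

*Proof of Theorem 5.* Add the spaces of Lemma 7 over all signatures. By Lemmas 8 and 9, the total dimension is at most
$$O\big(2^{CL}(L+1)^\kappa\big)\sum_{b\ge0}(b+1)^{|X|}2^{-b/2}=O\big(n^C(\log n)^\kappa\big).\qquad∎$$

## 4 A Layered Code

Fix a ladder $S_1\subset\dots\subset S_t$ with $t=\kappa+1$, and let $S_0=\emptyset$. Choose $B_j\subseteq S_j$ whose rows extend a basis of $V(S_{j-1})$ to a basis of $V(S_j)$. By (1), $B_j$ is non-empty, and its rows remain independent after we delete the coordinates in $Y(S_{j-1})$. Let $R_j\subseteq S_j$ contain one letter from each component of $S_j$.

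Layer $j$ stores information in two ways: coarsely in the counts of the letters of $B_j$, and finely in the totals of the components of $S_j$.

### 4.1 Choice of codewords

Put $s_1=\lfloor\sqrt{n/(3t|X|)}\rfloor$ and $s_{t+1}=1$. Let $K$ be a large integer constant, fixed in Lemma 10. A message consists of:

1. for $2\le j\le t$, a power of two $s_j$ between $s_1^{4^{1-j}}$ and $s_1^{2\cdot4^{1-j}}$;
2. for $1\le j\le t$, a vector $a_j$ supported on $B_j$, whose entries there are multiples of $Ks_j$ in $[s_j^2,2s_j^2]$;
3. for $1\le j\le t$, a vector $b_j$ supported on $R_j$, whose entries there are multiples of $Ks_{j+1}$ in $[0,s_j]$.

The scales satisfy $s_{j+1}^2\le s_j$, and $s_1,\dots,s_t$ all tend to infinity. There are $\Omega((\log n)^\kappa)$ choices of scales. For each choice, the number of ways to pick the vectors is at least a constant times
$$\prod_{j=1}^ts_j^{\,r(S_j)-r(S_{j-1})}\Big(\frac{s_j}{s_{j+1}}\Big)^{\beta(S_j)}=s_1^{\,2C+2}=\Omega(n^{C+1}).$$
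The powers of $s_2,\dots,s_t$ cancel because $r(S_j)+\beta(S_j)=2C+2$ for every $j\ge1$.

The histogram $\sum_j(a_j+b_j)$ has length between $1$ and $3t|X|s_1^2\le n$. Keep only the messages with the most common length. There remain $\Omega(n^C(\log n)^\kappa)$ of them. Pad each to length $n$ with the same vector $p$, supported on one letter of $S_1$. The codeword is
$$x=p+\sum_j(a_j+b_j).$$

### 4.2 Decoding

View $p$, the $a_j$ and the $b_j$ as separate batches of letters, and write $Z(v)$ for the output histogram of a batch $v$. Then $\mathbb E\|Z(v)-vW\|_2^2\le\|v\|_1$. So there is a constant $R$, independent of $K$, such that with probability at least $1-\varepsilon$,
$$\|Z(p)-pW\|_2\le Rs_1\quad\text{and}\quad\|Z(a_j)-a_jW\|_2\le Rs_j\ \text{ for all }j.\tag{5}$$
An output is *typical* for a message if it is a sum of possible batch outputs satisfying (5).

**Lemma 10.** *If $K$ is a sufficiently large constant and $n$ is large, no output is typical for two different messages.*

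*Proof.* Suppose $h$ is typical for $(s,a,b)$ and for $(s',a',b')$. All implied constants below are independent of $K$. Since $s_{l+1}^2\le s_l$ for every $l$,
$$\text{the batch }b_j\text{ and all layers after }j\text{ have total length }O(s_j).\tag{6}$$

We first recover $s_j$ and $a_j$. Delete the coordinates in $Y(S_{j-1})$. Earlier layers contribute nothing to the remaining coordinates, and neither does $p$ when $j\ge2$. By (5) and (6), on these coordinates $h=a_jW+O(s_j)$, with the additional common term $pW$ when $j=1$. The same holds for the second message. The rows of $B_j$ are independent on these coordinates, so
$$\|a_j-a_j'\|_\infty=O(\max(s_j,s_j')).$$
If $s_j'\ge2s_j$, the left side is at least $(s_j')^2/2$, which is impossible for large $n$. By symmetry, $s_j=s_j'$. The entries of $a_j-a_j'$ are now multiples of $Ks_j$, so they vanish for large $K$.

We next recover $b_j$ by induction on $j$. Let $\Gamma$ be the output set of a component of $S_j$, and consider $\sum_{y\in\Gamma}h_y$. Each letter of $S_j$ lands in $\Gamma$ with probability $0$ or $1$. Therefore $p$, $a_1,\dots,a_j$ and $b_1,\dots,b_{j-1}$ contribute the same fixed amount for both messages. The batch $b_j$ contributes exactly its entry at the representative of this component.

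If $j<t$, the batch $a_{j+1}$ contributes its mean, which is common to both messages, up to $O(s_{j+1})$. All other batches contribute $O(s_{j+1})$ by (6). If $j=t$, there are no further batches. In either case $\|b_j-b_j'\|_\infty=O(s_{j+1})$. The entries are multiples of $Ks_{j+1}$, so $b_j=b_j'$ for large $K$. ∎

The decoder returns the message for which the output is typical, if there is one. Its error probability is at most $\varepsilon$ for every message. This proves the lower bound in Theorem 1. Since $\varepsilon$ is arbitrary, every rate below $C$ is achievable with vanishing error, and the proof of Theorem 1 is complete.

**Remark.** Combining this code with Lemma 4 shows that the dimension in Theorem 5 is optimal up to a constant factor for every fixed $\delta\in(0,1)$.

## 5 Examples and Hardness

**Previously Known Cases.** Suppose $W$ has rank $r$ and consists of $\beta$ strictly positive diagonal blocks. Then $r(S)\le r$ and $\beta(S)\le\beta$ for every $S$, so $C=(r+\beta)/2-1$. All optimal sets have rank $r$, so $\kappa=0$. The case $\beta=1$ is Makur's conjecture, proved by Tang and Polyanskiy (2023).

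**The Zigzag Channel.** Suppose the $q$ rows of $W$ are independent and the confusability graph has a Hamiltonian path. Deleting $u$ letters lowers the rank by $u$ and leaves at most $u+1$ components. Hence $C=(q-1)/2$. This covers erasure channels and the Z-channel.

It also covers the zigzag channel, in which letter $i<q$ has support $\{i,i+1\}$ and letter $q$ has support $\{q\}$. Here an optimal set can omit only pairwise non-adjacent interior letters of the path, so it has $Y(S)=Y$. The two conditions in (1) are then incompatible. Thus $\kappa=0$ and $M^*(n,\varepsilon)=\Theta(n^{(q-1)/2})$.

**A Logarithmic Factor.** Consider
$$W=\begin{pmatrix}1&0&0\\0&1&0\\1/3&1/3&1/3\end{pmatrix}.$$
The optimal sets are $\{1,2\}$ and $\{1,2,3\}$, and they form a ladder. Hence $M^*(n,\varepsilon)=\Theta(n\log n)$. Informally, using the third letter about $s^2$ times gives about $s$ distinguishable values of its count, and about $n/s$ distinguishable splits between the other two letters. Each dyadic value of $s$ contributes about $n$ messages. A block diagonal matrix with $t$ copies of $W$ has $\kappa\ge t$, since we can add the noisy letters one at a time.

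**Computing the Capacity.** The formula for $C$ can be evaluated in time $2^{|X|}$ times a polynomial in the input size. A polynomial time algorithm would imply $\mathrm P=\mathrm{NP}$.

**Theorem 11.** *Computing the capacity of a given rational matrix $W$ is NP-hard.*

*Proof.* Let $G$ be a graph with $v\ge1$ vertices and independence number $\alpha(G)$. Form $G'$ by attaching a new leaf to each vertex. The input letters are the vertices of $G'$, and the output letters are its vertices and edges. Each input is mapped uniformly to itself and its incident edges. The rows are independent, and the confusability graph is $G'$. Thus $2C+2=\max_S(|S|+\beta(S))$.

Adding one of the new leaves to $S$ cannot merge components, so we may assume that $S$ contains all of them. Let $T$ be the set of original vertices in $S$, and let $c(T)$ count the components of $G[T]$. Then
$$|S|+\beta(S)=(v+|T|)+(v-|T|+c(T))=2v+c(T).$$
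The maximum of $c(T)$ is $\alpha(G)$. Therefore $C=v-1+\alpha(G)/2$, and the capacity determines the independence number. ∎
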